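\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}
\def\R{\mathbb R}\def\C{\mathbb C}
\def\X{\mathbb X}\def\Y{\mathbb Y}\def\U{\mathbb U}\def\V{\mathbb V}
\def\I{\mathbb I}\def\A{\mathbb A}\def\W{\mathbb W}
\def\M{\mathcal M}\def\E{\mathcal E}
\def\fif{\varphi}\def\eps{\epsilon}
\def\<{\langle}\def\>{\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The regressions in the free HV characterization cannot be reversed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\U,\V$ be the HV transform of free, bounded, positive, non-degenerate variables $\X,\Y$. Piliszek proved that constant regressions of $\V$ and $\V^{-1}$ on $\U$ force $\X$ to be free--Kummer and $\Y$ to be free--Poisson. We show that this fails if $\U$ and $\V$ are interchanged in either condition, or in both. When both are reversed, every compactly supported law on $(0,\infty)$ appears, after a dilation, as an arbitrarily large part of the law of $\X$. When one is reversed, there are solutions made of an atom and two bands.
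\end{abstract}

\maketitle

\section{Introduction}

Hamza and Vallois \cite{HV16} observed that the map $(x,y)\mapsto(u,v)$, where
$$u(x,y)=\frac{y}{1+x},\qquad v(x,y)=x+\frac{xy}{1+x},$$
preserves independence of suitable Kummer and Gamma variables. Its non-commutative form, introduced for matrices in \cite{KP20}, is
\begin{equation}\label{uv}
\U=(\I+\X)^{-1/2}\,\Y\,(\I+\X)^{-1/2},\qquad \V=(\I+\U)^{1/2}\,\X\,(\I+\U)^{1/2}.
\end{equation}
The following is known about converse statements.
\begin{itemize}
\item In the commutative case, constancy of $\mathrm E(V|U)$ and $\mathrm E(V^{-1}|U)$ characterizes the Kummer and Gamma laws under moment assumptions \cite{PW18}.
\item Piliszek \cite{Pi19} proved that $\U,\V$ are free for suitably matched free--Kummer $\X$ and free--Poisson $\Y$. She also proved that if $\X,\Y$ are free, positive and non-degenerate, and
\begin{equation}\label{orig}
\fif(\V\,|\,\U)\in\R\I,\qquad \fif(\V^{-1}\,|\,\U)\in\R\I,
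\end{equation}
then $\X$ is free--Kummer and $\Y$ is free--Poisson.
\item \'Swieca \cite{Sw24} clarified the range of parameters and showed that the orders $(1,-1)$ in \eqref{orig} may be replaced by $(1,2)$ or $(-1,-2)$.
\end{itemize}
Similar pairs of regressions characterize the laws in the free Lukacs and Matsumoto--Yor properties \cite{BB06,SW14,Sw21}.

All the above results for the HV map condition on $\U$. Freeness is symmetric, so one may ask whether this choice matters. Each condition in \eqref{orig} can be taken in two directions, which gives four pairs of conditions. All four hold when $\U$ and $\V$ are free. We prove that \eqref{orig} is the only one of the four that gives a characterization. As far as we know, the other three have not been settled before.

The failure is most severe when both conditions are reversed (Theorem \ref{both}). Then an arbitrary compactly supported measure, placed far enough from the origin, can carry all but a small fraction of the law of $\X$. The reason is particular to the HV map. The equation $v(x,r)=z$ is quadratic in $x$, so the conditions only relate the germs of the Cauchy transform of $\I+\X$ at $0$ and at $\infty$. Two bands at very different scales can maintain this relation, whatever lies between them.

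When one condition is reversed (Theorem \ref{one}), we use a closed quadrilateral formed by level curves of $u$ and $v$. The construction covers regressions of $\V^k$ on $\U$ and of $\U^l$ on $\V$ for all non-zero real orders with $l<0$ or $k<l$.

Section \ref{sec2} collects two tools. The results are stated in Sections \ref{sec3} and \ref{sec4}, and the proofs follow the concluding remarks.

\section{Preliminaries}\label{sec2}

We work in a tracial $W^\star$-probability space $(\mathcal A,\fif)$. As in \cite{Pi19}, variables are bounded, and \emph{positive} means that the spectrum lies in $(0,\infty)$. Any two compactly supported laws on $(0,\infty)$ are realized by free positive variables. We write $G_\X(z)=\fif((z-\X)^{-1})$ and $\|\X\|_2^2=\fif(\X^\star\X)$. A meromorphic function is called \emph{real} if it commutes with complex conjugation.

We use only one property of the free--Kummer and free--Poisson laws: each is absolutely continuous and supported on one interval, apart from a possible atom at $0$ \cite[Sec.~3]{Sw24}.

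\subsection{A formula for two resolvents}
Let $\X,\Y$ be free and positive. Both $w=u$ and $w=v$ have the form $w(x,y)=w(x,0)+b(x)y$, with $b>0$. Put $w(\X,\Y)=w(\X,0)+b(\X)\Y$. For $\mathbb T=(\I+\U)^{1/2}(\I+\X)^{1/2}$ we have
$$\U=\mathbb T\,u(\X,\Y)\,\mathbb T^{-1},\qquad \V=\mathbb T\,v(\X,\Y)\,\mathbb T^{-1}.$$
So spectra and mixed traces of $\U,\V$ can be computed from $u(\X,\Y),v(\X,\Y)$.

For $z,y\in\C$ put $b=b(\X)$ and
$$g=G_\Y(y),\quad r=y-\frac1g,\quad n=(z-w(\X,r))^{-1},\quad \alpha=\frac{bn}{g}-1,\quad \beta=\frac{(y-\Y)^{-1}}{g}-1.$$
We call $(z,y)$ \emph{admissible} for $w$ if these objects exist, $z-w(\X,\Y)$ is invertible, $\fif(bn)=g$, and $\|\alpha\|_2\|\beta\|_2<1$.

\begin{lemma}\label{two}
If $(z,y)$ is admissible for $w$, then $\fif\big((z-w(\X,\Y))^{-1}\,|\,\X\big)=n$. If also $(\tilde z,\tilde y)$ is admissible for $\tilde w$, then
\begin{equation}\label{K}
\fif\big((z-w(\X,\Y))^{-1}(\tilde z-\tilde w(\X,\Y))^{-1}\big)=\fif(n\tilde n)+\frac{\fif(bn\tilde n)\,\fif(\tilde bn\tilde n)}{g\tilde g}\,\frac{B}{1-AB},
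\end{equation}
where $A=\fif(\alpha\tilde\alpha)$ and $B=\fif(\beta\tilde\beta)$.
\end{lemma}

The first assertion is a form of subordination \cite{Bi98}. For $w=\tilde w=u$, a version of \eqref{K} is \cite[Thm.~4.1]{Sw24}. Our proof uses Haagerup's expansion in alternating words \cite{Ha97,Le01}.

\subsection{Recognizing a Cauchy transform}
The next lemma is a variant of the argument behind superconvergence \cite{BV95}.

\begin{lemma}\label{pos}
Let $Z_0$ be a real rational function of degree two with a pole of positive residue at $0$. Assume that it maps a disc $D_0\ni0$, symmetric about $\R$, conformally onto the complement of a compact interval $I\subset\R$ in the Riemann sphere. Fix a neighbourhood of $I$, a compact subset of $D_0$, and a neighbourhood $D$ of $\overline{D_0}$.

If $Z$ is real and $\gamma(Z(\gamma)-Z_0(\gamma))$ is holomorphic and small enough on $D$, then the inverse of $Z$ near $\infty$ is the Cauchy transform $G$ of a non-zero, positive, absolutely continuous measure. This measure is supported in the given neighbourhood of $I$, and $G(Z(\gamma))=\gamma$ on the given compact set.
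\end{lemma}

\section{Reversing both regressions}\label{sec3}

\begin{theorem}\label{both}
For every $\delta\in(0,1)$ there is $\Lambda>0$ with the following property. For every compactly supported probability measure $\nu$ on $[\Lambda,\infty)$ there exist free positive $\X,\Y$ such that
$$\fif(\U\,|\,\V)\in\R\I,\qquad\fif(\U^{-1}\,|\,\V)\in\R\I,$$
and the law of $\X$ is
$$\mu_-+\omega\nu+\mu_+,\qquad\omega>1-\delta.$$
Here $\mu_-$ and $\mu_+$ are non-zero absolutely continuous measures, supported strictly to the left and strictly to the right of $\operatorname{supp}\nu$, respectively. The law of $\Y$ is absolutely continuous.
\end{theorem}

In particular $\X$ is not free--Kummer. Moreover, up to dilation, the laws of $\X$ that occur are dense in total variation among all compactly supported laws on $(0,\infty)$. The proof rests on the following sufficient condition.

\begin{proposition}\label{crit}
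Let $\X,\Y$ be free and positive. Put $\M(\xi)=\xi G_{\I+\X}(\xi)$ and $\kappa=1/\fif(\Y^{-1})$, and let $a,m\in\R$. Let $\xi_+,\xi_-,F$ be non-constant meromorphic functions near $t=0$, with $\xi_-(0)=0$ and $\xi_+(0)=F(0)=\infty$. Put
$$r=-\xi_+\xi_-,\qquad h=\frac{r-a}{F},\qquad y=\frac{r(1+h)}{h},\qquad H=F-a+\kappa.$$
Suppose that $y(0)=\infty$ and that, near $t=0$,
\begin{gather}
\M(\xi_\pm)=\frac{\xi_\pm+a}{F},\qquad G_\Y(y)=\frac hr,\label{c1}\\
(m\xi_-+H)\,\xi_++H(\xi_--1)=(H+m)(H-\kappa).\label{c2}
\end{gather}
Then $\fif(\U\,|\,\V)=a\I$ and $\fif(\U^{-1}\,|\,\V)=\frac{1+m}{\kappa}\I$.
\end{proposition}

\section{Reversing one regression}\label{sec4}

\begin{theorem}\label{one}
Let $k,l$ be non-zero real numbers with $l<0$ or $k<l$, and let $\delta\in(0,1)$. There exist free positive $\X,\Y$ such that
$$\fif(\V^k\,|\,\U)\in\R\I,\qquad\fif(\U^l\,|\,\V)\in\R\I,$$
and each of their laws is the sum of an atom of mass greater than $1-\delta$ and two non-zero absolutely continuous measures, with disjoint supports. In particular, $\X$ is not free--Kummer and $\Y$ is not free--Poisson.
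\end{theorem}

\begin{corollary}\label{four}
Choose one of $\fif(\V|\U)$, $\fif(\U|\V)$ and one of $\fif(\V^{-1}|\U)$, $\fif(\U^{-1}|\V)$. Constancy of the chosen pair forces free, positive, non-degenerate $\X,\Y$ to be free--Kummer and free--Poisson if and only if the pair is \eqref{orig}. No single regression of a non-zero real order, in either direction, is sufficient.
\end{corollary}

Indeed, the pair \eqref{orig} is covered by \cite{Pi19,Sw24}. The other pairs are excluded by Theorem \ref{both} and by Theorem \ref{one} with $(k,l)=(1,-1)$ and $(-1,1)$. Every single order occurs in Theorem \ref{one}.

\section{Concluding remarks}

Theorem \ref{one} is proved whenever the expression \eqref{sign} below is positive for some $m>1$. For $k=l=1$ it equals $-(m-1)^2$. Thus we do not know whether constancy of $\fif(\V|\U)$ and $\fif(\U|\V)$ gives a characterization.

Our examples rely on freeness, and we make no claim about the corresponding commutative problems. The reversed forms of \'Swieca's pairs $(1,2)$ and $(-1,-2)$ are not treated here either.

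\section{Proofs of Sec. \ref{sec2}}

\subsection{Proof of Lemma \ref{two}}
The variables $\alpha,\beta$ are free and centred. The terms of $\Sigma=\sum_{j\ge0}\beta(\alpha\beta)^j$ have $L^2$-norms $\|\alpha\|_2^j\|\beta\|_2^{j+1}$, so the series converges in $L^2$. We have
$$gb^{-1}(z-w(\X,\Y))=(1+\alpha)^{-1}+(1+\beta)^{-1}-1=(1+\alpha)^{-1}(1-\alpha\beta)(1+\beta)^{-1}.$$
The identity $\Sigma=\beta(1+\alpha\Sigma)$ gives $(1-\alpha\beta)(1+\alpha\Sigma)=1$ and $(1+\beta)(1+\alpha\Sigma)=1+(1+\alpha)\Sigma$. Therefore
$$(z-w(\X,\Y))^{-1}=n+g^{-1}bn\,\Sigma\, n.$$
By freeness $\fif(\Sigma|\X)=0$, which proves the first claim. For functions $p,q$ of $\X$, centring $p$ and $q$ gives
$$\fif(\Sigma\, p\,\tilde\Sigma\, q)=\fif(p)\fif(q)\fif(\Sigma\tilde\Sigma)=\fif(p)\fif(q)\sum_{j\ge0}A^jB^{j+1}.$$
Here $|AB|<1$ by the Cauchy--Schwarz inequality, and \eqref{K} follows. \qed

\subsection{Proof of Lemma \ref{pos}}
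Up to real M\"obius maps, $Z_0$ is the Joukowski map. Hence $(Z_0(\gamma)-Z_0(\bar\gamma))/(\gamma-\bar\gamma)$ is positive on the boundary of a slightly larger concentric disc $D_1$. The same then holds for $Z$.

It follows that $Z$ maps $\{\gamma\in D_1:\Im\gamma<0,\ \Im Z(\gamma)>0\}$ properly onto $\C^+$. The degree is one, since $Z$ has a single simple pole in $D_1$. The inverse $G:\C^+\to\C^-$ is bounded and behaves like $\rho/\zeta$ at infinity, with $\rho>0$. So it is the Cauchy transform of a positive absolutely continuous measure.

On any fixed slightly smaller disc than $D_0$, the function $Z$ is injective and close to $Z_0$. Its inverse there is real and continues $G$. This gives the remaining claims. \qed

\section{Proofs of Sec. \ref{sec3}}

\subsection{Proof of Proposition \ref{crit}}
Let $t\ne0$ be small. Put $\A=\I+\X$ and $z=-(\xi_+-1)(\xi_--1)$. By \eqref{c1}, $r=y-1/G_\Y(y)$, so $r$ stays bounded, while $z\to\infty$ as $t\to0$. For $w=v$ we have $b=\I-\A^{-1}$ and
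$$n=(z-v(\X,r))^{-1}=\frac{\A}{\xi_+-\xi_-}\big[(\xi_+-\A)^{-1}-(\xi_--\A)^{-1}\big].$$
So \eqref{c1} gives
$$\fif(n)=\frac1F,\qquad\fif(\A^{-1}n)=\frac{a}{Fr},\qquad\fif(bn)=\frac hr=G_\Y(y).$$
As $t\to0$, $\alpha$ is bounded and $\beta\to0$. Thus $(z,y)$ is admissible and $G_\V(z)=1/F$. Since $u(\X,\Y)=\X^{-1}(v(\X,\Y)-\X)$, Lemma \ref{two} yields
$$\fif(\U(z-\V)^{-1})=\fif\big(\X^{-1}((z-\X)n-1)\big)=r\fif(\A^{-1}n)=aG_\V(z).$$

The pair $(0,0)$ is admissible for $u$. Its data are $g=-1/\kappa$, $r=\kappa$, $n=-\A/\kappa$ and $\alpha=0$. Apply \eqref{K} to this pair and $(z,y)$. Then $A=0$ and $B=(\kappa-r)/y$. Using $yG_\Y(y)=1+h$, we get
$$\kappa\,\fif(\U^{-1}(z-\V)^{-1})=\fif(\A n)+\fif(n)\fif(\X n)\frac{\kappa-r}{1+h}=\frac1F\Big[1+\frac{H\fif(\X n)}{1+h}\Big].$$
From $\fif((z-\X-rb)n)=1$ we have $\fif(\X n)=z/F-1-h$. Equation \eqref{c2} can be rewritten as $zH=(H+m)F(1+h)$. Hence the last bracket equals $1+m$.

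Both identities hold for an open set of large $z$. Expanding in $1/z$ gives the two regressions. \qed

\subsection{Proof of Theorem \ref{both}}
Fix $0<q<p<1$ with $p-q>1-\delta$. The number $\Lambda$ will be large, and we put
$$\eps=\frac{1}{\Lambda(1+\max\operatorname{supp}\nu)}\le\Lambda^{-2}.$$
The bands $\mu_-$ and $\mu_+$ will live at the scales $1$ and $1/\eps$. No constant below depends on $\nu$.

\smallskip
\textbf{Step 1. A limiting solution.}
Put $m_0=pq$, $a_0=(1-p)(1-q)$, $c=3+p+q$, and
$$F_0=1+\frac{m_0}t,\qquad\eta_0=\frac{(t+p)(t+q)}{t},\qquad\xi_0=1-\frac{(ct+m_0)(t+m_0)}{m_0(t+p)(t+q)}.$$
With $H_0=F_0-a_0+3$ and $h_0=(4-a_0)t/m_0$, direct computation gives
\begin{gather*}
(m_0\xi_0+H_0)\eta_0=(H_0+m_0)(H_0-3),\qquad \eta_0+a_0=(1+t)F_0,\\
-\xi_0\eta_0=4+h_0=a_0+h_0F_0.
\end{gather*}
The zeros of $F_0$, $H_0+m_0$ and $H_0-3$ lie in $(-q,0)$.

The function $\xi_0$ has degree two. It exceeds $1$ on $(-p,-q)$, where it has a local minimum, and on $(-m_0,-m_0/c)$, where it has a local maximum. Let $\Delta$ be the closed disc whose diameter joins these critical points. Then $\xi_0$ maps the complement of $\Delta$ conformally onto the complement of a compact interval in $(1,\infty)$. The points $-q,-m_0$ are interior to $\Delta$, and $0,-p$ are outside it.

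\smallskip
\textbf{Step 2. Gluing along a circle.}
Fix $\varrho\in(\sqrt{m_0},p)$. Let $\mathcal W$ be the Banach algebra of absolutely convergent Laurent series on $|t|=\varrho$. Write $\phi=\phi_++\phi_-$, where $\phi_+$ contains the positive powers of $t$ and $\phi_-$ the rest. The unknown $(\phi,\psi,m')$ ranges over a small fixed ball around $0$ in $\mathcal W\times\mathcal W\times\C$.

On the inner disc $|t|\le\varrho$ put $F_+=F_0+\phi_+$ and $\eta=\eta_0e^{\psi_+}$. Let $a$ be the value of $-\eta$ at the zero of $F_+$ near $-m_0$, and put
$$M_+=\frac{\eta+a}{F_+},\qquad m=m'+\lim_{t\to0}\eta\,(M_+-1).$$
Then $M_+$ is holomorphic, close to $1+t$, and $M_+(0)=1$.

On the outer disc $\varrho\le|t|\le\infty$ put $F_-=F_0-\phi_-$, $H_-=F_--a+3$ and $M_-=a/F_-$. Define $\xi$ there by
\begin{equation}\label{xi}
(m\xi+H_-)\,\eta_0=(H_-+m)(H_--3)\,e^{\psi_-}.
\end{equation}
The only pole of $\xi$ is a simple one at $-p$. At the centre of the ball, $(a,m,\eta,\xi)=(a_0,m_0,\eta_0,\xi_0)$.

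By local inversion define $\M_+$ near $0$ and $\M_-$ near $\infty$:
$$\M_+(\eta(t))=M_+(t)\ \text{ for $t$ near }-q,\qquad \M_-(\xi(t))=M_-(t)\ \text{ for $t$ near }-p.$$
These functions are bounded on fixed neighbourhoods and depend holomorphically on the unknown. The number $\omega=\M_+(0)-\M_-(\infty)$ equals $p-q$ at the centre of the ball. Put $\M_\nu(\xi)=\int\xi(\xi-1-x)^{-1}\nu(dx)$ and
\begin{align*}
e_-(\xi)&=\M_+(\eps\xi)-\M_+(0)+\omega\M_\nu(\xi),\\
e_+(\eta)&=\M_-(\eta/\eps)-\M_-(\infty)+\omega\big(\M_\nu(\eta/\eps)-1\big).
\end{align*}
The function $e_-$ is uniformly bounded on $|\xi|\le\Lambda/2$ and vanishes at $0$. The function $e_+$ is uniformly bounded on $|\eta|\ge2/\Lambda$ and vanishes at $\infty$. Thus on the circle both $e_-(\xi(t))$ and $e_+(\eta(t))$ are $O(1/\Lambda)$ in $\mathcal W$.

We solve, on $|t|=\varrho$,
\begin{gather}
F:=\frac{\eps\xi+a}{M_-+e_-(\xi)}=\frac{\eta+a}{M_++e_+(\eta)},\label{g1}\\
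(m\xi+H)\eta+\eps H(\xi-1)=(H+m)(H-3),\qquad H:=F-a+3,\label{g2}\\
m'=\lim_{\eta\to\infty}\eta\,e_+(\eta)-\eps.\label{g3}
\end{gather}
The two fractions in \eqref{g1} are $F_-+O(1/\Lambda)$ and $F_++O(1/\Lambda)$, and $F_+-F_-=\phi$. By \eqref{xi}, equation \eqref{g2} reads
$$(H_-+m)(H_--3)(e^\psi-1)=O(1/\Lambda),$$
and the first two factors are invertible in $\mathcal W$.

So the system has the form $(\phi,\psi,m')=\mathcal N(\phi,\psi,m')$, where $\mathcal N$ is holomorphic and $O(1/\Lambda)$ on the ball. By Cauchy's estimates, $\mathcal N$ is a contraction of the ball of half the radius when $\Lambda$ is large. Its fixed point is $O(1/\Lambda)$. By symmetry and uniqueness it has real coefficients.

\smallskip
\textbf{Step 3. Continuation.}
Remove from the inner disc two small fixed discs around $-q$ and $-m_0$. On what remains, define $F$ by the second fraction in \eqref{g1}. Then define $\xi$ by \eqref{g2}, that is,
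$$\xi=\frac{H(H-\eta+m-3+\eps)-3m}{m\eta+\eps H}.$$
As $t\to0$, the definition of $m$ and \eqref{g3} give
$$H-\eta-3=-F\,\big(M_++e_+(\eta)-1\big)\longrightarrow-m-\eps.$$
The numerator is therefore bounded, and $\xi(0)=0$. Finally put $M_-=(\eps\xi+a)/F-e_-(\xi)$, so that $M_-(0)=0$.

These functions agree on the circle with the outer ones. Hence $\xi$ and $M_-$ continue to a fixed neighbourhood of the closure of the complement of $\Delta$. There they are close to $\xi_0$ and $a_0t/(t+m_0)$, in the spherical metric near the pole of $\xi$.

\smallskip
\textbf{Step 4. The measures.}
We apply Lemma \ref{pos} three times. Each time the coordinate $\gamma$ is close to a M\"obius function of $t$, so it may replace $t$.

First take $\gamma=M_+-1$ and $Z=\eta$. The limiting function is $(\gamma+p)(\gamma+q)/\gamma$, with disc $|\gamma|<\sqrt{m_0}$ and interval $[(\sqrt p-\sqrt q)^2,(\sqrt p+\sqrt q)^2]$. The disc contains $-q$. Dividing the resulting measure by $s$, we get a positive measure $\pi_+$, supported near this interval, with
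$$\M_+(\eta)-\M_+(0)=\int\frac{\eta}{\eta-s}\,\pi_+(ds),\qquad\M_+(\infty)=1.$$

Next take $\gamma=M_--M_-(-p)$ and $Z=\xi$, on the complement of $\Delta$. The residue is positive, because $\xi_0\to+\infty$ as $t\downarrow-p$ and $t/(t+m_0)$ is increasing. This region contains $t=0$, where $\xi=M_-=0$. Hence $\M_-(0)=0$ and
$$\M_-(\xi)=\int\frac{\xi}{\xi-s}\,\pi_-(ds),$$
with $\pi_-$ positive and supported in a fixed compact subset of $(1,\infty)$.

It follows that
$$\M(\xi)=\M_-(\xi)+\omega\M_\nu(\xi)+\M_+(\eps\xi)-\M_+(0)$$
equals $\xi G_{\I+\X}(\xi)$ for a positive variable $\X$. The total mass is $\M(\infty)=1$, by the definition of $\omega$. For large $\Lambda$ the law of $\X$ has the form stated in the theorem. Near $t=0$, equation \eqref{g1} says that
\begin{equation}\label{Mxi}
\M(\xi)=\frac{\eps\xi+a}{F},\qquad\M(\eta/\eps)=\frac{\eta+a}{F}.
\end{equation}

Finally put $r=-\xi\eta$, $h=(r-a)/F$ and $y=r(1+h)/h$. Take $\gamma=h$ and $Z=y$. The limiting function is $(4+\gamma)(1+\gamma)/\gamma$, with disc $|\gamma|<2$ and interval $[1,9]$. This disc corresponds to $|t|<2m_0/(4-a_0)$, and its closure lies in $|t|<m_0$, where $r$ and $h$ are holomorphic. So $h=\int s(y-s)^{-1}\pi(ds)$ for a positive absolutely continuous $\pi$ supported near $[1,9]$.

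The function $H$ has a zero near $t=-m_0/(4-a_0)$. At that point \eqref{g2} gives $r=3$, hence $h=-1$ and $y=0$. Thus $\pi$ is a probability measure, $G_\pi(y)=h/r$ and $G_\pi(0)=-1/3$.

Let $\Y$ be free from $\X$ and such that $\eps\Y$ has law $\pi$. Take $\xi_-=\xi$ and $\xi_+=\eta/\eps$, and replace $F,a,m$ by $F/\eps,a/\eps,m/\eps$. Then $\kappa=3/\eps$, and \eqref{Mxi} and \eqref{g2} give the hypotheses of Proposition \ref{crit}. \qed

\section{Proofs of Sec. \ref{sec4}}

\subsection{Proof of Theorem \ref{one}}
The laws of $\X$ and $\Y$ will have large atoms at points $x_0$ and $y_0$. They will have bands of width of order $\eps$ and mass of order $\eps^2$ near points $x_1,x_2$ and $y_1,y_2$.

\smallskip
\textbf{Step 1. A closed quadrilateral.}
By the assumption on $k,l$, we can fix $m>1$ such that
\begin{equation}\label{sign}
\Theta=-l(m-1)^2+\tfrac{1-k}{2}(m-1)+l-k
\end{equation}
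is positive. For small $\tau>0$ put $\tau_1=\tau$, $\tau_2=-\tau$, and
$$u_0=\frac{m^2-1}{(m-e^\tau)(m-e^{-\tau})},\qquad x_0=m,\qquad y_0=(1+m)u_0,\qquad v_0=m(1+u_0).$$
For $i=1,2$ put $t_i=\frac m{m-1}(e^{-\tau_i}-1)$ and
$$1+x_i=\frac{1+m}{1+t_i},\qquad y_i=y_0(1+t_i),\qquad u_i=u_0(1+t_i),\qquad v_i=v_0+mu_0t_i.$$
Then $-1<t_1<0<t_2<m$, so all these points are positive. We have $1+x_i+u_0=mu_0e^{\tau_i}$, and therefore
$$u(x_i,y_0)=u(x_0,y_i)=u_i,\qquad v(x_{3-i},y_0)=v(x_0,y_i)=v_i.$$

Order the points cyclically as $(c_1,c_2,c_3,c_4)=(y_1,x_1,y_2,x_2)$, with indices modulo $4$. Near an $x$-point write $w(c)$ for $w(c,y_0)$, and near a $y$-point write $w(c)$ for $w(x_0,c)$. \emph{Link} $j$ joins $c_j$ and $c_{j+1}$. It carries the data
$$(w,\tilde w,f(s))=(u,v,s^k-v_0^k)\ \text{ for odd }j,\qquad(w,\tilde w,f(s))=(v,u,s^l-u_0^l)\ \text{ for even }j.$$
Then $w(c_j)=w(c_{j+1})=:z_j$. Let $x_*,y_*$ be the two points of the link, and put
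\begin{gather*}
\lambda_j=w'(c_j),\qquad\lambda_j^*=w'(c_{j+1}),\qquad\phi_j=f(\tilde w(c_j)),\qquad\phi_j^*=f(\tilde w(c_{j+1})),\\
\sigma_j=b(x_0)\,b(x_*)\,(y_*-y_0)^2.
\end{gather*}
We claim that, for small $\tau$, $\prod_j\lambda_j/\lambda_j^*>1$ and there are $\rho_j,W_j>0$ with
\begin{equation}\label{bal}
\phi_j\rho_j+\phi_j^*\rho_{j+1}=0,\qquad\lambda_j^2W_j-\sigma_j\rho_j=\lambda_j^{*2}W_{j+1}-\sigma_j\rho_{j+1}.
\end{equation}

Put $P_i=|v_i^k-v_0^k|^{-1}$ and $Q_i=|u_i^l-u_0^l|^{-1}$. The first equations in \eqref{bal} are solved by
$$(\rho_1,\rho_2,\rho_3,\rho_4)=(P_1Q_1,\,P_2Q_1,\,P_2Q_2,\,P_1Q_2).$$
Use the coordinate $t$ given by $1+x=(1+m)/(1+t)$ and by $y=y_0(1+t)$. In this coordinate $u$ has slope $u_0$ at all four points. The slope of $v$ is $mu_0$ at $y_i$ and $-mu_0\ell_i$ at $x_i$, where
$$\ell_i=1+\frac{(m-1)(e^{2\tau_i}-1)}{m-e^{\tau_i}}.$$
Hence
$$\prod_j\frac{\lambda_j}{\lambda_j^*}=\ell_1\ell_2=1+\frac{4(m-1)\sinh^2\tau}{(m-e^\tau)(m-e^{-\tau})}>1.$$
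For $\hat W_j=W_j\,(dt/dc)^2(c_j)$, the remaining equations in \eqref{bal} become
\begin{align*}
\hat W_1-\hat W_2&=(1+t_1)t_1^2(\rho_1-\rho_2),&\ell_1^2\hat W_2-\hat W_3&=(1-t_1/m)t_2^2(\rho_2-\rho_3),\\
\hat W_3-\hat W_4&=(1+t_2)t_2^2(\rho_3-\rho_4),&\ell_2^2\hat W_4-\hat W_1&=(1-t_2/m)t_1^2(\rho_4-\rho_1).
\end{align*}
They have a unique solution, and
\begin{align*}
(\ell_1^2\ell_2^2-1)\hat W_2={}&(P_2-P_1)\big[\ell_2^2t_2^2(1+t_2)Q_2-t_1^2(1+t_1)Q_1\big]\\
&-(Q_2-Q_1)\big[\ell_2^2t_2^2(1-t_1/m)P_2-t_1^2(1-t_2/m)P_1\big].
\end{align*}
Put $K_1=1+\frac{(k-1)(m+1)}{2(m-1)}$ and $K_2=1+\frac{(l-1)m}{m-1}$. Up to $O(\tau^2)$,
$$t_2=-t_1=\frac{m\tau}{m-1},\qquad\frac{\ell_2^2t_2^2}{t_1^2}=1-2\tau,\qquad\frac{P_2}{P_1}=1-K_1\tau,\qquad\frac{Q_2}{Q_1}=1-K_2\tau.$$
Also $\ell_1^2\ell_2^2-1\sim8\tau^2/(m-1)$. It follows, first for $j=2$ and then for all $j$, that
$$\lim_{\tau\to0}\frac{\hat W_j}{t_1^2P_1Q_1}=-\frac{K_1+(m-2)K_2}{4}=\frac{\Theta}{4(m-1)}>0.$$
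This proves the claim. We fix such a $\tau$.

\smallskip
\textbf{Step 2. The equations at one link.}
Draw small disjoint circles around $u_1,u_2$, and likewise around $v_1,v_2$. They should lie in the right half-plane and leave $u_0$, respectively $v_0$, outside. Choose much smaller discs $D_j$ around the points $c_j$. For small functionals $\nu_j\in H^\infty(D_j)^*$ put
$$\<F\>_X=F(x_0)+\sum_{j=2,4}\nu_j(F-F(x_0)),\qquad\<F\>_Y=F(y_0)+\sum_{j=1,3}\nu_j(F-F(y_0)).$$

Fix a link. Let $x$ be near $x_*$, let $y$ be near $y_*$, and let $p,q$ be small independent variables. We extend the brackets to functions with a simple pole at $x$ or $y$. On the disc around $x_*$ we declare the value of the functional on $(x-s)^{-1}$ to be $p$. On the disc around $y_*$ we declare its value on $(y-s)^{-1}$ to be $q$. Now put
$$g=\<(y-s)^{-1}\>_Y,\qquad r=y-1/g,\qquad z=w(x,r),\qquad n(s)=\frac1{z-w(s,r)},$$
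$$S=b(x_0)\big(1/\<bn\>_X-1/g\big).$$

Let $\Gamma$ be the pair of circles belonging to $\tilde w$. For $\tilde z\in\Gamma$ define $\tilde y$ by $\<\tilde b\tilde n\>_X=\tilde g$. Here $\tilde g,\tilde r,\tilde n$ are formed as in Section \ref{sec2}, with brackets in place of $\fif$. For $\nu=0$ this equation has the simple root given by $\tilde w(x_0,\tilde y)=\tilde z$. So $\tilde y$ depends holomorphically on small $\nu$.

Let $K$ be the right side of \eqref{K}, again computed with brackets, and put
$$R=\frac1{2\pi i}\oint_\Gamma f(\tilde z)\,K\,d\tilde z.$$
Then $z,S,R$ are holomorphic in $(x,p,y,q,\nu)$ near $(x_*,0,y_*,0,0)$. If $p=q=0$ and $\nu=0$, then $K=n(x_0)\tilde n(x_0)$ is holomorphic inside $\Gamma$, so $R=0$.

Write $\lambda_X=w'(x_*)$ and $\lambda_Y=w'(y_*)=b(x_0)$. For $\nu=0$, to first order in $(x-x_*,p,y-y_*,q)$, we have
$$r=y_0+(y_*-y_0)^2q,\qquad\<bn\>_X=\frac{\lambda_Y}{z-w(x_0,r)}+\frac{b(x_*)p}{\lambda_X},\qquad B=\frac{(y_*-y_0)^2q}{\tilde y-y_*}.$$
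To the same order, this gives
$$z-z_j=\lambda_X(x-x_*)+\frac{\sigma_jq}{\lambda_Y},\qquad S=z-z_j-\lambda_Y(y-y_*)-\frac{\sigma_jp}{\lambda_X},$$
and, modulo terms holomorphic inside $\Gamma$,
$$K=\frac{p/\lambda_X}{\tilde z-\tilde w(x_*)}+\frac{q/\lambda_Y}{\tilde z-\tilde w(y_*)}.$$

We now rescale. The variables belonging to $c_j$ are set to $(c_j+\eps\zeta,\,\theta\eps\gamma)$, and those belonging to $c_{j+1}$ to $(c_{j+1}+\eps\zeta^*,\,\theta\eps\gamma^*)$. Put $\nu=\theta\eps^2\hat\nu$. The functions $S_j=\pm S/\eps$ and $R_j=R/(\theta\eps)$ extend holomorphically to $\eps=0$ and to $\theta=0$. With the appropriate sign, at $\eps=0$ we have
\begin{equation}\label{lin}
S_j=\lambda_j\zeta+\frac{\theta\sigma_j\gamma^*}{\lambda_j^*}-\lambda_j^*\zeta^*-\frac{\theta\sigma_j\gamma}{\lambda_j},\qquad R_j=\frac{\phi_j\gamma}{\lambda_j}+\frac{\phi_j^*\gamma^*}{\lambda_j^*}.
\end{equation}

\smallskip
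\textbf{Step 3. Solving the equations.}
Since $\prod_j|\lambda_j/\lambda_j^*|>1$, there are radii with $\Lambda_{j+1}<|\lambda_j/\lambda_j^*|\Lambda_j$ for all $j$. Let $\mathcal W_j$ be the algebra of absolutely convergent Laurent series on $|\zeta|=\Lambda_j$. Let $\Pi$ be the projection onto negative powers.

The unknowns are $\gamma_j\in\Pi\mathcal W_j$, $\zeta_j^*\in\mathcal W_j$ and a number $d$. We normalize $\gamma_1\sim\rho_1/\zeta$ at infinity, and put $d_1=d_2=d_3=0$, $d_4=d$. In $S_j$ and $R_j$ substitute
$$\gamma=\gamma_j(\zeta),\quad\zeta^*=\zeta_j^*(\zeta),\quad\gamma^*=\gamma_{j+1}(\zeta_j^*(\zeta)),\quad\hat\nu_j(F)=\frac1{2\pi i}\oint_{|\zeta|=\Lambda_j}F(c_j+\eps\zeta)\gamma_j(\zeta)\,d\zeta.$$
Consider the system
\begin{equation}\label{sys}
S_j=0,\qquad\Pi R_j=d_j\gamma_j,\qquad j=1,\dots,4.
\end{equation}
For $\eps=\theta=0$ it is solved by $\gamma_j=\rho_j/\zeta$, $\zeta_j^*=\lambda_j\zeta/\lambda_j^*$ and $d=0$. By the choice of radii, it is holomorphic near this solution.

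The linearized equations $S_j=0$ determine the variations of the $\zeta_j^*$. Write the variation of $\gamma_j$ as $\rho_j\sum_{n\ge0}m_{j,n}\zeta^{-n-1}$. Up to a non-zero factor depending on $j$, the remaining linearized equations have coefficients
$$m_{j,n}-(\lambda_j^*/\lambda_j)^n\,m_{j+1,n},$$
with an extra non-zero multiple of $d$ for $(j,n)=(4,0)$. On the coefficients with $n\ge1$ this is the identity minus a strict contraction. For $n=0$ the equations determine $m_{2,0},m_{3,0},m_{4,0}$ and $d$, because $m_{1,0}=0$.

The implicit function theorem now gives a unique nearby solution for small $(\eps,\theta)$. It is real for real parameters. For $\eps=0$, equations \eqref{bal} and \eqref{lin} identify it: $d=0$, $R_j=0$, and $\gamma_j$ is the inverse of
$$Z_j^0(\gamma)=\frac{\rho_j}{\gamma}+\frac{\theta W_j\gamma}{\rho_j}.$$
Thus the limiting bands are semicircular.

Let $\eta>0$ be small. By the contraction principle, the solution $\zeta_j^*$ of $S_j=0$ continues to the annulus $\Lambda_j\le|\zeta|\le\eta/\eps$. There
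\begin{equation}\label{ann}
\zeta_j^*=\frac{\lambda_j}{\lambda_j^*}\,\zeta\,(1+O(\theta+\eta)),\qquad z=z_j+\eps\lambda_j\zeta\,(1+O(\theta+\eta)).
\end{equation}
We fix small $\theta,\eta>0$ and let $\eps\downarrow0$. By \eqref{sys}, the function
$$h_j=R_j-d_j\gamma_j$$
extends holomorphically to the whole disc $|\zeta|\le\eta/\eps$. It tends to $0$ on every fixed large circle, hence locally uniformly on $\C$. Also $d\to0$.

\smallskip
\textbf{Step 4. Positivity.}
Let $Z_j$ be the inverse of $\gamma_j$ near infinity. Let $L_j>0$ be the supremum of those $L$ for which $\gamma Z_j(\gamma)$ continues to $|\gamma|\le L$ for small $\eps$ and converges there uniformly to $\gamma Z_j^0(\gamma)$.

Regard the equations
$$S_j=0,\qquad R_j=d_j\gamma+h_j(\zeta)$$
as equations in four independent variables $(\zeta,\gamma,\zeta^*,\gamma^*)$, with $\hat\nu$ frozen. They converge locally uniformly to the linear system obtained by setting \eqref{lin} to zero. So, on bounded sets and for small $\eps$, they determine $(\zeta,\gamma)$ uniquely and holomorphically from $(\zeta^*,\gamma^*)$. The limiting map sends the graph of $Z_{j+1}^0$ to the graph of $Z_j^0$, and it has
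$$\gamma=k_j\gamma^*,\qquad k_j=\frac{\rho_j\lambda_j}{\rho_{j+1}\lambda_j^*}.$$

Apply the map for small $\eps$ to the graph of $Z_{j+1}$ over a compact annulus in $0<|\gamma^*|<L_{j+1}$. The image is a graph over an annulus in the variable $\gamma$. If the inner radius is small, it agrees near the inner boundary with the graph of $Z_j$, by Step 3. Hence $L_j\ge|k_j|L_{j+1}$. Since $\prod_j|k_j|=\ell_1\ell_2>1$, every $L_j$ is infinite.

As $W_j>0$, Lemma \ref{pos} applies. For small $\eps$, each $\gamma_j$ is the Cauchy transform of a positive absolutely continuous measure, with uniformly bounded support. So $\nu_j$ is a positive measure of mass $O(\eps^2)$, supported within $O(\eps)$ of $c_j$. The brackets $\<\cdot\>_X$ and $\<\cdot\>_Y$ are therefore integrals against probability measures of the form stated in the theorem. Let $\X,\Y$ be free with these laws.

\smallskip
\textbf{Step 5. The spectra.}
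Let $P$ and $Q$ be the spectral projections of the events $\X\ne x_0$ and $\Y\ne y_0$. They are free and have traces $O(\eps^2)$. The law of a product of free projections \cite[Sec.~3.6]{VDN92} gives $\|PQ\|=O(\eps)$.

The projection $P\vee Q$ commutes with $\X$ and $\Y$. On its complement, $\U=u_0$ and $\V=v_0$. With $w_0=w(x_0,y_0)$, we have
$$w(\X,\Y)-w_0=T_1+T_2+O(\eps),\qquad T_1=w(\X,y_0)-w_0,\quad T_2=w(x_0,\Y)-w_0.$$
Here $T_1$ is supported on $P$ and $T_2$ on $Q$. The addition map $\operatorname{ran}P\oplus\operatorname{ran}Q\to\operatorname{ran}(P\vee Q)$ is within $O(\eps)$ of a unitary. It intertwines $T_1\oplus T_2$ with $T_1+T_2$ up to $O(\eps)$. Thus, on the range of $P\vee Q$, the spectra of $\U$ and $\V$ lie within $O(\eps)$ of $\{u_1,u_2\}$ and $\{v_1,v_2\}$, respectively.

\smallskip
\textbf{Step 6. The regressions.}
Let $(\W,\tilde\W)$ be $(\U,\V)$ for the odd links and $(\V,\U)$ for the even links. Put
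$$\E(z)=\fif\big(f(\tilde\W)(z-\W)^{-1}\big).$$
It suffices to show that $\E\equiv0$ in both cases. The variable $f(\tilde\W)$ vanishes on the complement of $P\vee Q$. So $\E$ is holomorphic outside $O(\eps)$-neighbourhoods of the two points $z_j$, and it vanishes at infinity.

Fix a large $\Lambda$. For $\Lambda\le|\zeta|\le\eta/\eps$, the pair $(z,y)$ at link $j$ is admissible. Indeed, $S_j=0$ means $\fif(bn)=g$, and $z$ is outside the spectrum by \eqref{ann}. Moreover $\|\alpha\|_2$ and $\|\beta\|_2$ are $O(1/|\zeta|)$. The pairs $(\tilde z,\tilde y)$ with $\tilde z\in\Gamma$ are admissible too, with these norms $O(\eps)$. Lemma \ref{two} gives
\begin{equation}\label{E}
\E(z(\zeta))=\theta\eps\,\big(h_j(\zeta)+d_j\gamma_j(\zeta)\big).
\end{equation}

Let $N$ be the maximum of $|\E|/(\theta\eps)$ on the two inner curves $z(\{|\zeta|=\Lambda\})$. Each has length $O(\eps)$ and winds once around its part of the spectrum. By Cauchy's formula, $|\E|/(\theta\eps)\le C\eps N$ on the outer curves $z(\{|\zeta|=\eta/\eps\})$. There also $|\gamma_j|\le C\eps$. By \eqref{E} and the maximum principle,
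\begin{equation}\label{gain}
|h_j|\le C\eps\,(N+|d_j|)\qquad\text{on }|\zeta|\le\eta/\eps.
\end{equation}

For $\W=\U$ we have $d_1=d_3=0$. So $N\le C\eps N$, and $\E\equiv0$ for small $\eps$. This proves $\fif(\V^k|\U)=v_0^k\I$.

For $\W=\V$, \eqref{E} and \eqref{gain} give $N\le C|d|$, and hence $h_2,h_4=O(\eps|d|)$. By the regression already proved, $\U^l-u_0^l$ and $\V^k-v_0^k$ are orthogonal. Integrating over the inner curves, we obtain
$$0=\frac1{2\pi i}\oint(z^k-v_0^k)\,\E(z)\,dz=\theta\eps^2d\,\big(\lambda_4\rho_4(v_1^k-v_0^k)+o(1)\big).$$
Here we used that $(z-z_4)/\eps$ converges to a function of the form $\lambda_4\zeta+O(1/\zeta)$, holomorphic for large $|\zeta|$. Thus $d=0$ for small $\eps$. Then $N=0$, and $\fif(\U^l|\V)=u_0^l\I$. \qed

\end{document}
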